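\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bOm}{\mathbf{\Omega}}
\newcommand{\bGa}{\mathbf{\Gamma}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bSi}{\mathbf{\Sigma}}

\begin{document}

\title{Characterizing When Sparse Test Matrices Attain the Asymptotic Gaussian Frobenius Error in Low-Rank Matrix Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse test matrices reduce the cost of randomized low-rank approximation, and in experiments about ten nonzeros per column often give the same error as a Gaussian matrix. We determine for which right singular vectors this agreement holds asymptotically. We study the Frobenius error with $l$ test vectors in dimension $n$, where $l\to\infty$ and $l=o(n)$, and with a fixed number of unshifted power iterations. The test matrix is standardized Bernoulli, sparse sign, or sparse Gaussian, of any density $p\le1/2$, with empty columns redrawn. We give a condition on the ordered right singular vectors that is necessary and sufficient for the ratio of the sparse and Gaussian errors to tend to one in probability for all spectra with $l\sigma_1^2=O(\sum_{j>l}\sigma_j^2)$. If $np\to\infty$, it is a Lindeberg condition on leverage scores. If $np$ is bounded, it requires nearly uniform leverage scores and a Lindeberg condition on the entries of the spectral projectors. The same condition is equivalent to a comparison over all spectra, in which an arbitrarily small fraction of extra columns, some of them Gaussian, is allowed. The proof also characterizes the Marchenko--Pastur law for i.i.d.\ isotropic columns by the length of one column and the inner product of two.
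\end{abstract}

\section{Introduction}\label{sec1}

Randomized low-rank approximation projects a matrix $\m A\in\mathbb R^{m\times n}$ onto the range of $(\m A\m A^\top)^P\m A\bPhi$, where $\bPhi$ is a random $n\times l$ test matrix \cite{hmt}. Fixed-precision algorithms such as \texttt{randQB\_EI} \cite{ygl} and \texttt{farPCA} \cite{fy} add test vectors until a Frobenius-norm tolerance is met. The standard choice of $\bPhi$ is Gaussian, and then the product $\m A\bPhi$ costs order $mnl$ operations for a dense input.

Jiang, Fu, and Xu \cite{jfx} replace the Gaussian matrix by a standardized Bernoulli, sparse sign, or sparse Gaussian matrix of density $p$. Their experiments use densities as small as $10/n$ and $\ln(n)/n$, and the errors agree closely with the Gaussian ones. They explain this by an entrywise central limit theorem at fixed $p$, under the condition
\begin{equation}\label{eq:entry}
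\max_{i,j}|v_{ij}|\to0
\end{equation}
on the matrix $\m V=(v_{ij})$ of right singular vectors. An entrywise limit does not control the pseudo-inverse of a matrix of growing size, and fixed $p$ does not describe a bounded number of nonzeros per column. They leave open how to decide whether a given $\m V$ is suitable for their algorithms.

Several lines of work bear on this question. Error bounds for non-Gaussian test matrices appear in \cite{sm,cemt}, and sparse subspace embeddings and injections are studied in \cite{cddr,tropp,heidary}. These results give upper bounds, and they do not identify the error on a given input. Precise error formulas are known for Gaussian matrices \cite{agh}, for sub-Gaussian matrices under a stable-rank condition \cite{dllm}, and for sparse matrices built from leverage scores \cite{der}. Epperly and Webber \cite{ew} observe the agreement between different test matrices numerically and ask for a theory. Yang \cite{yang} characterizes the test matrices whose mean error matches the Gaussian one when $l$ is fixed and $\m V$ is Haar distributed, and shows that this criterion does not extend to deterministic $\m V$.

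We give a necessary and sufficient condition for deterministic $\m V$. The setting is the Frobenius error, in probability, with $l\to\infty$, $l=o(n)$, and fixed $P$. Let $\bPi_k$ project onto the first $k$ right singular vectors.

First, we treat any test matrix with i.i.d.\ columns whose normalized column $u$ is nearly isotropic. Its error is asymptotic to the Gaussian error for all spectra with $l\sigma_1^2=O(\sum_{j>l}\sigma_j^2)$ exactly when two conditions hold. One concerns $u^\top\bPi_ku$, and the other concerns $u^\top\bPi_ku'$ for an independent copy $u'$. The same conditions are equivalent to a comparison over all spectra with a small fraction of extra columns, some of them Gaussian (Theorem~\ref{thm:main}).

Second, for the three sparse matrices of \cite{jfx}, with $p\le1/2$ and empty columns redrawn, we express these conditions through the entries of $\bPi_k$ (Theorem~\ref{thm:sparse}). Condition \eqref{eq:entry} turns out to be unnecessary at fixed $p$ and insufficient at $p=10/n$. At the latter density, a Hadamard matrix fails in its natural column order and succeeds in most other orders.

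Third, we characterize the Marchenko--Pastur (M-P) law for i.i.d.\ isotropic columns in terms of two independent columns (Theorem~\ref{thm:mp}). The usual sufficient condition is concentration of all bounded quadratic forms of a column \cite{bz}. Yaskov \cite{yaskov} gave necessary and sufficient conditions, also in terms of concentration of certain quadratic forms. Our condition involves only the law of a $2\times2$ Gram matrix, and to our knowledge it is new. This is what allows a bounded number of nonzeros per column. Related limit laws for random subsets of structured frames are studied in \cite{hzg,kunisky}.

Section~\ref{sec2} fixes the setting. Section~\ref{sec3} analyzes matrices with independent columns, and section~\ref{sec4} contains the error analysis. Section~\ref{sec5} gives examples, and section~\ref{sec6} concludes.

\subsection{Notation}
All matrices are real. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The positive semidefinite order is $\preceq$, and $\dagger$ is the pseudo-inverse. A prime on a random object denotes an independent copy, and $\E[Z;\mathcal B]=\E[Z\mathbb I(\mathcal B)]$. The notation $\op(l)$ means that the ratio to $l$ tends to zero in probability. The empirical spectral distribution (ESD) of a symmetric matrix is the uniform measure on its eigenvalues. Convergence of ESDs means weak convergence in probability. Constants $C$ do not depend on $n$ or $l$.

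\section{Technical preliminaries}\label{sec2}

\subsection{Overview of the range finder}
Let $m\ge n$ and $\m A=\m U_A\bSi\m V^\top$, with singular values $\sigma_1\ge\dots\ge\sigma_n\ge0$. Let $\m V_k$ contain the first $k$ columns of $\m V$, and put
\[
\bPi_k=\m V_k\m V_k^\top,\qquad T_k=\sum_{j>k}\sigma_j^2 .
\]
Fix an integer $P\ge0$ and put $q=2P+1$. If $\m Q$ is an orthonormal basis for the range of $(\m A\m A^\top)^P\m A\bPhi$, the squared error is
\begin{equation}\label{eq:err}
\Err(\bPhi)=\|(\m I-\m Q\m Q^\top)\m A\|_{\mathrm F}^2
=\min_{\m Z}\|\bSi-\bSi^q\m V^\top\bPhi\m Z\|_{\mathrm F}^2 .
\end{equation}
This is the approximation analyzed in \cite{jfx}. It is the output of \texttt{farPCA} when $P=0$, or when one block is used without shifts. Rescaling columns of $\bPhi$ does not change $\Err$. If $\bPhi$ has $l$ columns and $\m \Psi$ has $d$ columns, then
\begin{equation}\label{eq:basic}
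\Err(\bPhi)\ge T_l,\qquad 0\le\Err(\bPhi)-\Err([\bPhi,\m\Psi])\le d\sigma_1^2 .
\end{equation}
For real $0<r<\operatorname{rank}\m A$, define $\gamma_r>0$ and $e(r)$ by
\begin{equation}\label{eq:er}
\sum_j\frac{\sigma_j^{2q}}{\sigma_j^{2q}+\gamma_r}=r,\qquad
e(r)=\sum_j\frac{\gamma_r\sigma_j^2}{\sigma_j^{2q}+\gamma_r}.
\end{equation}
Expressions of this form describe the Gaussian error in \cite{dllm,agh}.

Throughout, $n\to\infty$, $l=l_n\to\infty$, and $l/n\to0$. The matrices $\m V=\m V^{(n)}$ form a given deterministic sequence. A \emph{spectrum} is any deterministic sequence of matrices $\bSi=\bSi^{(n)}$ as above. A limit that holds for every spectrum therefore holds uniformly over the singular values. A spectrum is \emph{regular} if $\sigma_1>0$ and $l\sigma_1^2=O(T_l)$.

\subsection{Test matrices}

\begin{definition}[Sparse test vectors]\label{def:sparse}
Let $p=p_n\in(0,1/2]$, and let $b\in\{0,1\}^n$ have i.i.d.\ Bernoulli$(p)$ entries. The standardized Bernoulli vector has entries $\omega_i=(b_i-p)/\sqrt{p(1-p)}$. The sparse sign and sparse Gaussian vectors have entries $\omega_i=b_i\xi_i/\sqrt p$, where the $\xi_i$ are independent uniform signs or standard normal variables, respectively, independent of $b$. In all three cases we condition on $b\ne0$.
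\end{definition}

These are the columns used in \cite{jfx}, except that empty draws are repeated. For bounded $np$, empty draws would waste a fixed fraction of the columns.

\begin{definition}[Admissible law]
The law of a nonzero random vector $\omega\in\mathbb R^n$ is admissible if $u=\sqrt n\,\omega/\|\omega\|$ satisfies $\|\E uu^\top-\m I\|_*=O(1)$.
\end{definition}

\begin{lemma}\label{lem:adm}
The standard Gaussian law and the three laws of Definition~\ref{def:sparse} are admissible.
\end{lemma}

\begin{proof}
Let $f=\m 1_n/\sqrt n$ and $\theta=\E(f^\top u)^2$. The coordinates of $u$ are exchangeable and $\|u\|^2=n$, so $\|\E uu^\top-\m I\|_*=2|\theta-1|$. Sign symmetry gives $\theta=1$ except in the Bernoulli case. There, with $N=\sum_ib_i\ge1$, we have $(f^\top u)^2\le4(N-np)^2/N$. The variable $N$ is stochastically dominated by $1+\mathrm{Bin}(n,p)$, so $\theta\le4\E N\le8$ if $np\le1$. If $np>1$, split at $N=np/2$ and use the Chernoff bound to get $\theta\le C(2+(np)^2e^{-np/8})$.
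\end{proof}

\subsection{Inner products of independent vectors}

\begin{definition}[Negligible variables]
Let $\varphi(t)=\min\{t^2,t^4\}$. A sequence of random variables $Z$ is negligible if $l\,\E\varphi(Z/l)\to0$.
\end{definition}

We have $\varphi(at)\le a^4\varphi(t)$ for $a\ge1$, and
\begin{equation}\label{eq:phi}
\varphi\Big(\sum_{i=1}^jt_i\Big)\le j^4\sum_{i=1}^j\varphi(t_i),\qquad
l\,\E\varphi(Z/l)\le\min\Big\{\frac{\E Z^2}{l},\frac{\E Z^4}{l^3}\Big\}.
\end{equation}
If $|Z|\le Cl$, then $Z$ is negligible exactly when $\E Z^4=o(l^3)$. If $\E Z^2=O(l)$, it is negligible exactly when
\begin{equation}\label{eq:lind}
\E[Z^2;|Z|>\varepsilon l]=o(l)\quad\text{for every }\varepsilon>0 .
\end{equation}

\begin{lemma}\label{lem:tensor}
Let $x$ be a square-integrable random vector, $\m B$ a deterministic symmetric matrix, and $\mathcal B$ an event independent of $x'$. Then
\begin{align}
\E|x^\top\m Bx|&\le\|\E xx^\top\|\,\|\m B\|_*,\label{eq:t1}\\
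\E[(x^\top\m Bx')^2;\mathcal B]&\le\|\m B\|^2\,\|\E xx^\top\|\,\E[\|x\|^2;\mathcal B],\label{eq:t2}
\end{align}
where $x'$ is taken independent of the pair $(x,\mathcal B)$. If $x$ is bounded, then also
\begin{equation}\label{eq:t3}
\E(x^\top\m Bx')^4\le\|\m B\|^4\,\E(x^\top x')^4 .
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:t1}, diagonalize $\m B$. For \eqref{eq:t2}, integrate over $x'$ first. For \eqref{eq:t3}, let $t=\E x^{\otimes4}$. The left side equals $\langle t,\m B^{\otimes4}t\rangle$, while $\|t\|^2=\E(x^\top x')^4$.
\end{proof}

We also use the Efron--Stein inequality \cite[Theorem 3.1]{blm}. If $F$ is a function of independent variables and $F_i$ does not depend on the $i$th one, then $\operatorname{Var}F\le\sum_i\E(F-F_i)^2$.

\section{Theoretical analysis for matrices with independent columns}\label{sec3}

\subsection{A deterministic equivalent}

The next lemma begins with the standard leave-one-out identity \cite{bs}. Without concentration of all quadratic forms, that identity leads to a fixed-point equation for an unknown function of $x$. We show that the function is nearly constant by a convexity property of the log-determinant, familiar from robust covariance estimation \cite{wiesel}.

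\begin{lemma}\label{lem:core}
Let $\m X$ have $l$ independent columns distributed as $x$, in any dimension, with $l\to\infty$. Let $\m D$, $\m S$, and $\tau$ be deterministic, with
\[
\eta\m I\preceq\m D\preceq\m I,\qquad\m 0\preceq\m S\preceq\m I,\qquad\tr\m S=O(l),
\]
where $\eta>0$ is fixed and $\tau/l$ is bounded away from $0$ and $\infty$. Let $c>0$ solve
\begin{equation}\label{eq:c}
c\tau+\tr\big(c\m S(\m D+c\m S)^{-1}\big)=l,
\end{equation}
and put $\bar{\m R}=(\m D+c\m S)^{-1}$ and $\m R=(\m D+\m X\m X^\top/\tau)^{-1}$. Suppose that
\[
\|\E xx^\top-\m S\|_*=O(1),\qquad \E|x^\top\bar{\m R}x-\tr\m S\bar{\m R}|=o(l),
\]
and that $x^\top x'$ is negligible. Then $\E|\tr\m W(\m R-\bar{\m R})|=o(l)$ for every deterministic $\m W$ with $\|\m W\|\le1$.
\end{lemma}

\begin{proof}
The left side of \eqref{eq:c} increases from $0$ to $\infty$ with $c$, so $c$ is unique. Since $c=l/(\tau+\tr\m S\bar{\m R})$, it is bounded away from $0$ and $\infty$. All inverses below have norm at most $1/\eta$. In particular, deleting a column changes $\m R$ by at most $1/\eta$ in nuclear norm.

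\emph{Step 1: truncation.} Let $\mathcal B=\{x^\top\bar{\m R}x>\tr\m S\bar{\m R}+l\}$. The hypotheses give $\mathbb P(\mathcal B)=o(1)$ and $\E[x^\top\bar{\m R}x;\mathcal B]=o(l)$. Also $\|x\|^2\le(1+c)x^\top\bar{\m R}x$. Replace $x$ by $0$ on $\mathcal B$. This changes $\m R$ by $o(l)$ in expected nuclear norm and preserves the hypothesis on $x^\top\bar{\m R}x$. We now have
\[
\|x\|^2\le Cl,\quad\|\E xx^\top\|\le C,\quad\|\E xx^\top-\m S\|_*=o(l),\quad\E(x^\top x')^4=o(l^3).
\]

\emph{Step 2: concentration.} Let $x$ be the last column of $\m X$, and let $\m R_0$ be $\m R$ with that column deleted. Let $\m R_i$ be obtained by also deleting the column $x_i$. Then
\[
x^\top\m R_ix-x^\top\m R_0x=\frac{(x^\top\m R_ix_i)^2}{\tau+x_i^\top\m R_ix_i}.
\]
Apply the Efron--Stein inequality conditionally on $x$, and then \eqref{eq:t3} conditionally on $\m R_i$. This gives
\[
\E\big(x^\top(\m R_0-\E\m R_0)x\big)^2\le\frac{l\,\E(x^\top x')^4}{\eta^4\tau^2}=o(l^2).
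\]
The weights
\[
\hat a=\frac{l}{\tau+x^\top\m R_0x},\qquad a=a(x)=\frac{l}{\tau+x^\top(\E\m R_0)x}
\]
lie in a fixed compact subset of $(0,\infty)$, and $\E|\hat a-a|\to0$.

\emph{Step 3: an approximate fixed point.} Exchangeability and the Sherman--Morrison formula give
\[
\m I=(\E\m R)\m D+\E[\hat a\,\m R_0xx^\top].
\]
Put $\m H=\m D+\E[a\,xx^\top]$. Since $\m R_0$ is independent of $x$,
\[
\m I-(\E\m R_0)\m H=\E[\m R-\m R_0]\m D+\E[(\hat a-a)\m R_0xx^\top].
\]
The right side has nuclear norm $o(l)$, so
\begin{equation}\label{eq:RH}
\|\E\m R_0-\m H^{-1}\|_*=o(l).
\end{equation}
Put also $\m H_0=\m D+c\,\E xx^\top$, so that $\|\m H_0^{-1}-\bar{\m R}\|_*=o(l)$. By \eqref{eq:t1} and the definitions of $a$ and $c$,
\begin{equation}\label{eq:fp}
\E\big|a(\tau+x^\top\m H^{-1}x)-l\big|=o(l),\qquad
\E\big|c(\tau+x^\top\m H_0^{-1}x)-l\big|=o(l).
\end{equation}

\emph{Step 4: stability.} Let $\theta=\ln(a/c)$, which is bounded. Choose a basis $(f_j)$ that is orthonormal for $\m H_0$ and orthogonal for $\m H$. Then
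\[
1=f_j^\top\m Df_j+\E[c(f_j^\top x)^2],\qquad
f_j^\top\m Hf_j=f_j^\top\m Df_j+\E[c(f_j^\top x)^2e^\theta].
\]
Jensen's inequality gives $\ln(f_j^\top\m Hf_j)\ge\E[c(f_j^\top x)^2\theta]$. Sum over $j$, and then repeat with the roles of $\m H$ and $\m H_0$ exchanged. We obtain
\[
\E[c\,x^\top\m H_0^{-1}x\,\theta]\le\ln\det\m H-\ln\det\m H_0\le\E[a\,x^\top\m H^{-1}x\,\theta].
\]
Together with \eqref{eq:fp}, this shows that
\[
\tau\,\E[(a-c)\theta]\le\E\Big[\big(a(\tau+x^\top\m H^{-1}x)-c(\tau+x^\top\m H_0^{-1}x)\big)\theta\Big]=o(l).
\]
Since $(a-c)\theta\ge(a-c)^2/C$, we get $\E|a-c|\to0$. Hence $\|\m H-\m H_0\|_*=o(l)$, and \eqref{eq:RH} yields $\|\E\m R-\bar{\m R}\|_*=o(l)$. Finally, the Efron--Stein inequality gives $\operatorname{Var}(\tr\m W\m R)\le l/\eta^2$.
\end{proof}

\subsection{A characterization of the M-P law}

Let $k/l\to y\in(0,\infty)$. For a $k\times l$ standard Gaussian matrix $\m X$, the ESD of $\m X\m X^\top/l$ converges to the M-P law with ratio $y$ \cite[Chapter 3]{bs}. For any $\m X$, this convergence is equivalent to convergence of the ESD of $\bGa=\m X^\top\m X/l$ to a companion law $\nu_y$. The law $\nu_y$ is supported in $[0,(1+\sqrt y)^2]$. Its first, second, and fourth moments are $y$, $y+y^2$, and $y+6y^2+6y^3+y^4$.

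\begin{theorem}\label{thm:mp}
Let $k/l\to y\in(0,\infty)$, and let $x\in\mathbb R^k$ satisfy $\|\E xx^\top-\m I\|_*=O(1)$. Let $\m X$ have $l$ independent columns distributed as $x$. The ESD of $\m X\m X^\top/l$ converges to the M-P law with ratio $y$ if and only if
\[
\E\big|\|x\|^2-k\big|=o(l)\qquad\text{and}\qquad x^\top x'\text{ is negligible}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:mp}]
Assume the two conditions, and apply Lemma~\ref{lem:core} with $\m D=\m S=\m W=\m I$ and $\tau=zl$. For each $z>0$,
\[
k^{-1}\tr\big(\m I+\m X\m X^\top/(zl)\big)^{-1}-(1+c)^{-1}\to0
\]
in probability. The number $c$ depends only on $k,l,z$, and Gaussian columns also satisfy the conditions. Thus the Stieltjes transform converges on the negative axis to that of the M-P law, which proves sufficiency.

Conversely, suppose that the ESD of $\bGa$ converges to $\nu_y$, and fix $\beta>(1+\sqrt y)^2$. Both $l^{-1}\E\tr\bGa$ and $l^{-1}\E\tr\min\{\bGa,\beta\}$ tend to $y$, where functions act on eigenvalues. Hence
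\begin{equation}\label{eq:ui}
\E\tr(\bGa-\beta\m I)_+=o(l).
\end{equation}
Taking diagonal entries gives $\E(\|x\|^2/l-\beta)_+\to0$, so $\E[\|x\|^2;\|x\|^2>2\beta l]=o(l)$. Replace $x$ by $0$ on this event. Only $\op(l)$ columns change, so the limiting ESD is unchanged. By \eqref{eq:phi} and \eqref{eq:t2}, it suffices to prove the two conditions for the truncated vector. Its second-moment matrix $\m C$ satisfies $\|\m C\|=O(1)$ and $\|\m C-\m I\|_*=o(l)$.

Now $\E\exp(xx^\top/l)\preceq(1+C/l)\m I$. Applying the Golden--Thompson inequality once per column gives $\E\tr\exp(\m X\m X^\top/l)=O(l)$. Therefore $l^{-1}\E\tr\bGa^j$ converges to the $j$th moment of $\nu_y$ for each $j$. For $j=2$,
\[
l^{-2}\E\|x\|^4+(l-1)l^{-2}\tr\m C^2\to y^2+y .
\]
The second term tends to $y$, and $\E\|x\|^2/l\to y$. So $\|x\|^2/l\to y$ in $L^2$, which is the first condition.

By \eqref{eq:t1}, the bounded variables $x^\top\m C^jx/l$ now tend to $y$ in probability for $j=0,1,2$. The matrix $\m C_1=\E[\|x\|^2xx^\top]/l$ has bounded norm, and $\|\m C_1-y\m I\|_*=o(l)$. Expand $l^{-1}\E\tr\bGa^4$ according to the equalities among the four column indices. Up to factors $1+O(1/l)$, the terms are as follows.
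\begin{center}
\begin{tabular}{cclc}
\toprule
Pattern & Multiplicity & Contribution & Limit\\
\midrule
$1234$&1&$l^{-1}\tr\m C^4$&$y$\\
$1123$&4&$l^{-2}\E[\|x\|^2x^\top\m C^2x]$&$y^2$\\
$1213$&2&$l^{-2}\E(x^\top\m Cx)^2$&$y^2$\\
$1112$&4&$l^{-3}\E[\|x\|^4x^\top\m Cx]$&$y^3$\\
$1122$&2&$l^{-1}\tr\m C_1^2$&$y^3$\\
$1111$&1&$l^{-4}\E\|x\|^8$&$y^4$\\
$1212$&1&$l^{-3}\E(x^\top x')^4$&\\
\bottomrule
\end{tabular}
\end{center}
The first six rows already add up to the fourth moment of $\nu_y$. The last row must therefore tend to zero, which is the second condition.
\end{proof}

\begin{remark}
Split the $k$ coordinates into $J\ge2$ equal blocks. Let $x$ be $\sqrt J$ times a standard Gaussian vector on one uniformly chosen block. The quadratic form given by the projector onto half of the blocks does not concentrate. Nevertheless, Theorem~\ref{thm:mp} gives the M-P law whenever $k/J\to\infty$, because $\E(x^\top x')^4=O(Jk^2)$.
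\end{remark}

\section{Error analysis}\label{sec4}

\subsection{A criterion for independent test vectors}

Fix an admissible law. Let $\bOm_j$ contain the first $j$ vectors of an i.i.d.\ sequence with this law. Let $\m G_j$ contain the first $j$ vectors of an independent standard Gaussian sequence, and let $\m G'_j$ be a further independent Gaussian matrix. We always rescale the columns of $\bOm_j$ to have length $\sqrt n$. Consider the conditions
\begin{gather}
\max_{1\le k\le n}\frac{\E|u^\top\bPi_ku-k|}{k+l}\to0,\label{C1}\\
u^\top\bPi_{Jl}\,u'\ \text{ is negligible for every fixed integer }J\ge1.\label{C2}
\end{gather}
The Gaussian law satisfies both for every $\m V$, since then $\operatorname{Var}(u^\top\bPi_ku)\le2k$ and $\E(u^\top\bPi_ku')^4\le3k(k+2)$.

\begin{lemma}\label{lem:hyp}
Assume \eqref{C1} and \eqref{C2}. Let $\m S=\operatorname{diag}(s_j)$ with $1\ge s_1\ge\dots\ge s_n\ge0$ and $\tr\m S\le2l$. For fixed $\eta\in(0,1)$, let $\m D_\eta=\m I-\m S+\eta\m S$. Then $x=\m S^{1/2}\m V^\top u$ satisfies the hypotheses of Lemma~\ref{lem:core} with $\m D=\m D_\eta$, for any number of columns between $l$ and $2l$ and any $\tau$ of order $l$.
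\end{lemma}

\begin{proof}
Admissibility gives $\|\E xx^\top-\m S\|_*=O(1)$. The diagonal entries of $\m S\bar{\m R}$ are
\[
\kappa_j=\frac{s_j}{1-s_j+(\eta+c)s_j}\le\frac{s_j}{\eta},
\]
and they are nonincreasing in $j$. With $\kappa_{n+1}=0$, summation by parts and \eqref{C1} give
\[
\E|x^\top\bar{\m R}x-\tr\m S\bar{\m R}|
\le\sum_k(\kappa_k-\kappa_{k+1})\,\E|u^\top\bPi_ku-k|
=o(1)\Big(\sum_k\kappa_k+l\kappa_1\Big)=o(l).
\]

Next fix $J$ and put $k=Jl$. Split $\m S=\operatorname{diag}(\m S_1,\m S_2)$ after index $k$. Let $w=\m V_k^\top u$ and $\tilde w=w\,\mathbb I(\|w\|^2\le2k)$. By \eqref{C1}, $\E[\|w\|^2;\|w\|^2>2k]=o(l)$. Also $s_j\le2/J$ for $j>k$, so $\tr\m S_2^2\le4l/J$. By \eqref{eq:t2} and admissibility,
\[
x^\top x'=\tilde w^\top\m S_1\tilde w'+Z,\qquad\E Z^2\le Cl/J+o(l),
\]
with $C$ independent of $J$. By \eqref{eq:t3} and \eqref{C2},
\[
\E(\tilde w^\top\m S_1\tilde w')^4\le\E(\tilde w^\top\tilde w')^4=o(l^3).
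\]
Thus \eqref{eq:phi} gives $\limsup l\,\E\varphi(x^\top x'/l)\le C/J$. Let $J\to\infty$. Changing $l$ by a bounded factor does not affect negligibility.
\end{proof}

Lemma~\ref{lem:core} needs $\eta>0$, which amounts to capping the large singular values. The next proposition removes the cap. Its upper bound uses a few Gaussian columns to handle the directions where the cap matters, by the argument of \cite[Sections 9--10]{hmt}.

\begin{proposition}\label{prop:two}
Assume \eqref{C1} and \eqref{C2}. Fix $P\ge0$ and $\delta,\varepsilon\in(0,1)$, and put $d=\lceil\delta l\rceil$ and $r=l+d/2$. For every spectrum with $\operatorname{rank}\m A>r$, with probability tending to one,
\begin{align}
\Err(\bOm_l)&\ge(1-\varepsilon)e(r)-\varepsilon T_l,\label{eq:low}\\
\Err([\bOm_{l+d},\m G_d'])&\le(1+\varepsilon)e(r)+\varepsilon T_l.\label{eq:up}
\end{align}
\end{proposition}

\begin{proof}
Scale $\m A$ so that $\gamma_r=1$, and put
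\[
\m D=(\m I+\bSi^{2q})^{-1},\qquad\m S=\m I-\m D,\qquad\m W=\bSi^2\m D.
\]
Then $\tr\m S=r$, $\m 0\preceq\m W\preceq\m I$, and $\tr\m W=e(r)$. Since $s_j\le\min\{1,\sigma_j^2\}$, we have $r\le l+T_l$, and hence
\begin{equation}\label{eq:lT}
l\le2T_l/\delta .
\end{equation}
For any test matrix $\bPhi$, put $\m X=\m S^{1/2}\m V^\top\bPhi$, so that $\bSi^q\m V^\top\bPhi=\m D^{-1/2}\m X$. The projector onto the orthogonal complement of the range of a matrix $\m Y$ is $\lim_{t\downarrow0}(\m I+\m Y\m Y^\top/t)^{-1}$. Therefore
\begin{equation}\label{eq:lim}
\Err(\bPhi)=\lim_{t\downarrow0}\tr\m W(\m D+\m X\m X^\top/t)^{-1}.
\end{equation}

\emph{Lower bound.} Take $\bPhi=\bOm_l$, fix $0<\eta\le\delta/2$, and let $\tau=\eta^2l$. Apply Lemmas~\ref{lem:core} and~\ref{lem:hyp} to $\m R=(\m D_\eta+\m X\m X^\top/\tau)^{-1}$. At $c=1$ the left side of \eqref{eq:c} is at least $r/(1+\eta)\ge l$. So $c\le1$ and $\bar{\m R}\succeq\m I/(1+\eta)$.

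Let $\m R_*=\lim_{t\downarrow0}(\m D_\eta+\m X\m X^\top/t)^{-1}\preceq\m R$. We have $\tr\m D_\eta\m R_*=n-\operatorname{rank}\m X\ge n-l$, while \eqref{eq:c} gives $\tr\m D_\eta\bar{\m R}=n-l+c\tau$. Thus
\[
\tr\m D_\eta(\m R-\m R_*)\le\tau+\op(l).
\]
Using $\m D\preceq\m D_\eta$ and $\m W\preceq\m D_\eta/\eta$, we conclude that
\[
\Err(\bOm_l)\ge\tr\m W\m R_*\ge\tr\m W\m R-\eta l-\op(l)\ge\frac{e(r)}{1+\eta}-\eta l-\op(l).
\]
For small enough $\eta$, this and \eqref{eq:lT} prove \eqref{eq:low}.

\emph{Upper bound.} Now let $\m X=\m S^{1/2}\m V^\top\bOm_{l+d}$, $\tau=d/2$, and $\m H=\m D+\m X\m X^\top/\tau$. Apply the same lemmas with $l+d$ columns. At $c=1$ the left side of \eqref{eq:c} is at most $\tau+r=l+d$. So $c\ge1$ and $\bar{\m R}\preceq\m I$. Put $\tilde{\m W}=\m H^{-1/2}\m W\m H^{-1/2}$ and $\tilde{\m S}=\m H^{-1/2}\m S\m H^{-1/2}$. Since $\m R=(\m H+\eta\m S)^{-1}$, for every fixed $\eta\in(0,1)$ we obtain
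\begin{equation}\label{eq:cap}
\tr\tilde{\m W}(\m I+\eta\tilde{\m S})^{-1}\le e(r)+\op(l),\qquad
\tr\tilde{\m S}(\m I+\eta\tilde{\m S})^{-1}\le r+\op(l).
\end{equation}

Fix $0<\eta\le\min\{\delta/16,\varepsilon/3\}$. Let $\m E_1$ and $\m E_2$ be the spectral projectors of $\tilde{\m S}$ for $[0,1/\eta]$ and $(1/\eta,\infty)$, and let $j=\operatorname{rank}\m E_2$. We have $\m E_1\preceq(1+\eta)(\m I+\eta^2\tilde{\m S})^{-1}$. The first part of \eqref{eq:cap}, used with $\eta^2$, gives
\begin{equation}\label{eq:bulk}
\tr\tilde{\m W}\m E_1\le(1+\eta)e(r)+\op(l).
\end{equation}
With probability tending to one, the second trace in \eqref{eq:cap} is at most $2l$. Then
\[
\tr\tilde{\m S}\m E_1\le4l,\qquad j\le4\eta l\le d/4 .
\]
Condition on an $\m X$ for which these bounds hold.

The $d$ columns of $\m H^{-1/2}\m S^{1/2}\m V^\top\m G'_d$ are independent centered Gaussian vectors with covariance $\tilde{\m S}$. Let $\m F$ project onto the orthogonal complement of their span. By \eqref{eq:lim} and the Cauchy--Schwarz inequality,
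\begin{equation}\label{eq:split}
\Err([\bOm_{l+d},\m G'_d])\le\tr\tilde{\m W}\m F
\le\Big(1+\frac\varepsilon3\Big)\tr\tilde{\m W}\m E_1+\Big(1+\frac3\varepsilon\Big)\tr\tilde{\m W}\m E_2\m F\m E_2 .
\end{equation}
In an eigenbasis of $\tilde{\m S}$, the Gaussian columns have row blocks distributed as $\tilde{\m S}_1^{1/2}\m Z_1$ and $\tilde{\m S}_2^{1/2}\m Z_2$, with $\m Z_1,\m Z_2$ independent and standard Gaussian. For $v$ in the range of $\m E_2$, the coefficient vector $\m Z_2^\dagger\tilde{\m S}_2^{-1/2}v$ reproduces the second block of $v$ exactly. Since $\E(\m Z_2\m Z_2^\top)^{-1}=\m I/(d-j-1)$, for large $n$ we get
\[
\E\|\m Fv\|^2\le\E\|\tilde{\m S}_1^{1/2}\m Z_1\m Z_2^\dagger\tilde{\m S}_2^{-1/2}v\|^2
=\frac{\tr\tilde{\m S}_1}{d-j-1}\,v^\top\tilde{\m S}_2^{-1}v\le\frac8\delta\,v^\top\tilde{\m S}_2^{-1}v .
\]
Moreover, $\m W\preceq\m I\preceq\m H+\m S$, so $\tilde{\m W}\preceq\m I+\tilde{\m S}$. Hence
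\[
\E\tr\tilde{\m W}\m E_2\m F\m E_2\le16j/\delta\le64\eta l/\delta .
\]
Combine this with \eqref{eq:lT}, \eqref{eq:bulk}, \eqref{eq:split}, and Markov's inequality. The probability that \eqref{eq:up} fails is at most $C\eta/(\varepsilon\delta)^2+o(1)$, with $C$ absolute. Let $\eta\downarrow0$.
\end{proof}

\begin{theorem}[Criterion for Gaussian accuracy]\label{thm:main}
Let $l\to\infty$ and $l=o(n)$, and let the law of the test vectors be admissible. The following are equivalent.
\begin{enumerate}
\item[(a)] Conditions \eqref{C1} and \eqref{C2} hold.
\item[(b)] For every fixed $P\ge0$ and $\delta\in(0,1)$ and every spectrum, with $d=\lceil\delta l\rceil$, the inequalities
\[
\Err([\bOm_{l+d},\m G'_d])\le(1+\delta)\Err(\m G_l),\qquad
\Err(\m G_{l+2d})\le(1+\delta)\Err(\bOm_l)
\]
hold with probability tending to one.
\item[(c)] For every fixed $P\ge0$ and every regular spectrum, $\Err(\bOm_l)/\Err(\m G_l)\to1$ in probability.
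\item[(d)] Statement (c) holds for $P=0$.
\end{enumerate}
When they hold, $\Err(\bOm_l)/e(l)\to1$ in probability for every fixed $P$ and every regular spectrum.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{(a) implies (b).} Suppose first that $\sigma_n>0$. Apply Proposition~\ref{prop:two} to the given law and to the Gaussian law, with $\varepsilon$ small compared with $\delta$. Both inequalities follow, since $\Err(\bOm_l)$ and $\Err(\m G_l)$ are at least $T_l$. The failure probability tends to zero uniformly over such spectra.

In general, replace the zero singular values by a small $t>0$, and call the resulting error $\Err_t$. In the minimum in \eqref{eq:err}, deleting the modified rows shows that $\Err\le\Err_t$. Using the minimizer for $t=0$ shows that $\limsup_{t\downarrow0}\Err_t\le\Err$. So $\Err_t\to\Err$ for each test matrix, and Fatou's lemma transfers the uniform bound on the failure probability.

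\emph{(b) implies (c).} For a regular spectrum, \eqref{eq:basic} shows that $2d$ extra columns change the error by at most $C\delta T_l$. Here $C$ does not depend on $\delta$. Thus (b) places $\Err(\bOm_l)/\Err(\m G_l)$ within $O(\delta)$ of one, with probability tending to one. Let $\delta\downarrow0$. Clearly (c) implies (d).

\emph{(d) implies (a).} Take sequences $k_0\le k\le n$ with $k_0/l\to y\in(0,\infty)$ and $k/l\to\infty$. Fix $\theta>0$, put $t=\theta k/l$, and choose the regular spectrum for which
\[
\m M=\m A^\top\m A=\bPi_k+t\bPi_{k_0}.
\]
Define the $l\times l$ matrices
\[
\m N=\bOm_l^\top\bPi_k\bOm_l/k,\qquad\bGa=\bOm_l^\top\bPi_{k_0}\bOm_l/l,\qquad
\tilde\bGa=(\m N^\dagger)^{1/2}\bGa(\m N^\dagger)^{1/2}.
\]
The range of $\bGa$ lies in that of $\m N$. For $P=0$,
\[
\Err(\bOm_l)=\tr\m M-\tr\big((\bOm_l^\top\m M\bOm_l)^\dagger\bOm_l^\top\m M^2\bOm_l\big).
\]
Substituting $\m M^2=\m M+t(1+t)\bPi_{k_0}$ and $\bOm_l^\top\m M\bOm_l=k(\m N+\theta\bGa)$ gives
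\begin{equation}\label{eq:step}
\frac{\Err(\bOm_l)}{k}=1+\theta y-\frac\theta l\tr\big(\theta\tilde\bGa(\m I+\theta\tilde\bGa)^{-1}\big)+o(1).
\end{equation}

If $\E\|\m N-\m I\|_{\mathrm F}^2=o(l)$, then $(\m N^\dagger)^{1/2}$ differs by rank $\op(l)$ from a matrix at spectral distance $o(1)$ from $\m I$. In that case the ESD of $\bGa$ converges to $\nu_y$ exactly when that of $\tilde\bGa$ does. For the Gaussian law, $\E\|\m N-\m I\|_{\mathrm F}^2=O(l^2/k)=o(l)$, so both converge to $\nu_y$. Comparing \eqref{eq:step} for the two laws and all $\theta>0$, we deduce from (d) that, for the given law,
\begin{equation}\label{eq:pencil}
\text{the ESD of }\tilde\bGa\text{ converges to }\nu_y .
\end{equation}

Take $k=n$ first. Then $\m N$ has unit diagonal, and admissibility gives $\E\|\m N-\m I\|_{\mathrm F}^2=O(l^2/n)=o(l)$. So the ESD of $\bGa$ converges to $\nu_y$. Theorem~\ref{thm:mp}, applied to $\m V_{k_0}^\top u$, gives \eqref{C2} and
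\begin{equation}\label{eq:k0}
\E|u^\top\bPi_{k_0}u-k_0|=o(l).
\end{equation}

To prove \eqref{C1}, take a maximizing index $k$ and pass to a subsequence along which $k/l$ converges in $[0,\infty]$. A zero limit is immediate from admissibility, and a finite positive limit is covered by \eqref{eq:k0}. It remains to treat $k/l\to\infty$.

Use the construction above with this $k$ and with $k_0=l$. Put $\bGa_0=\min\{\bGa,5\}$. By \eqref{eq:ui}, $\E\tr(\bGa-\bGa_0)=o(l)$. Fix $\varepsilon>0$. The matrix $\m K=\m N^{1/2}(\m N+\varepsilon\m I)^{-1/2}$ is a contraction, and
\[
(\m N+\varepsilon\m I)^{-1/2}\bGa_0(\m N+\varepsilon\m I)^{-1/2}\preceq\m K\tilde\bGa\m K .
\]
The ordered eigenvalues on the left are therefore at most those of $\tilde\bGa$, and they are also at most $5/\varepsilon$. By \eqref{eq:pencil},
\[
\tr(\m N+\varepsilon\m I)^{-1}\bGa_0\le\tr\min\{\tilde\bGa,5/\varepsilon\}\le l+\op(l).
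\]
The off-diagonal part of $\m N$ has expected squared Frobenius norm $O(l^2/k)$, so its nuclear norm is $\op(l)$. At a total cost of $\op(l)$, we may replace $\m N$ by its diagonal, then $\bGa_0$ by $\bGa$, and then each $\bGa_{ii}$ by $1$, using \eqref{eq:k0}. With $\zeta=u^\top\bPi_ku/k$, bounded convergence gives $\E(\zeta+\varepsilon)^{-1}\le1+o(1)$. Since $\E\zeta\to1$,
\[
\E\frac{(\zeta-1)^2}{\zeta+\varepsilon}
=\E(\zeta+\varepsilon)-2(1+\varepsilon)+(1+\varepsilon)^2\,\E\frac1{\zeta+\varepsilon}
\le\varepsilon(1+\varepsilon)+o(1).
\]
The Cauchy--Schwarz inequality yields $(\E|\zeta-1|)^2\le\varepsilon(1+\varepsilon)^2+o(1)$. Letting $\varepsilon\downarrow0$ proves \eqref{C1}.

\emph{The limiting value.} A regular spectrum has rank at least $(1+1/C)l$, so Proposition~\ref{prop:two} applies for small $\delta$. From \eqref{eq:er} we have $e(l)\ge T_l$ and $0\le e(l)-e(r)\le(r-l)\sigma_1^2$. Together with \eqref{eq:basic}, the proposition gives $|\Err(\bOm_l)-e(l)|\le C(\varepsilon+\delta)e(l)$ with probability tending to one.
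\end{proof}

\begin{remark}
For $P=0$ and $l=k+h$, equation \eqref{eq:er} gives $e(l)=l\gamma_l$ and $l\le k+T_k/\gamma_l$. Hence $e(l)\le(1+k/h)T_k$. Under (a), the asymptotic Frobenius bound proposed in \cite{jfx} therefore holds in probability for regular spectra, up to a factor $1+o(1)$.
\end{remark}

\begin{remark}
Statement (b) is the form relevant to fixed precision. It allows arbitrary gaps and rates of decay. Because it is uniform over spectra, it also holds for some sequence $\delta_n\to0$. Thus a tolerance reached by $l$ Gaussian vectors is reached, up to a factor $1+o(1)$ and with probability tending to one, by $l+o(l)$ vectors of which only $o(l)$ are Gaussian. For the laws of Definition~\ref{def:sparse} with $p\to0$, multiplying $\m A$ by these vectors takes $o(mnl)$ operations on average.
\end{remark}

\subsection{The criterion for the three sparse matrices}

Every sequence of densities has a subsequence of one of the two types below, so the two cases decide every sequence. The sufficiency in case (i) is close in spirit to classical M-P theorems under a Lindeberg condition \cite{bs,yaskov}.

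\begin{theorem}[Explicit criterion]\label{thm:sparse}
Let $l\to\infty$ and $l=o(n)$, and let the test vectors have one of the laws of Definition~\ref{def:sparse}.
\begin{enumerate}
\item[(i)] If $np\to\infty$, the statements of Theorem~\ref{thm:main} hold if and only if, for every $\varepsilon>0$,
\begin{equation}\label{S1}
\max_{1\le k\le n}\frac1{k+l}\sum_i(\bPi_k)_{ii}\,\mathbb I\big((\bPi_k)_{ii}>\varepsilon p(k+l)\big)\to0 .
\end{equation}
\item[(ii)] If $np=O(1)$, they hold if and only if
\begin{equation}\label{S2}
\max_{1\le k\le n}\frac1{k+l}\sum_i\Big|(\bPi_k)_{ii}-\frac kn\Big|\to0
\end{equation}
and, for every $\varepsilon>0$ and every fixed integer $J\ge1$,
\begin{equation}\label{S3}
\frac1l\sum_{i,j}(\bPi_{Jl})_{ij}^2\,\mathbb I\big(|(\bPi_{Jl})_{ij}|>\varepsilon l/n\big)\to0 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
By Lemma~\ref{lem:adm}, it suffices to identify \eqref{C1} and \eqref{C2}.

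\emph{Case (i).} The conditioning event has probability tending to one. We therefore compute with the unconditioned entries $\omega_i$, which are independent with mean $0$, variance $1$, and fourth moment at most $3/p$. In particular, $\|\omega\|^2/n\to1$ in probability.

Take any sequence $k$, and put $a_i=(\bPi_k)_{ii}/(k+l)$. Then $\sum_ia_i\le1$ and $a_i\le1/l$. The variable $u^\top\bPi_ku/(k+l)$ is nonnegative with mean $\sum_ia_i+o(1)$. Its deviation from $\sum_ia_i$ thus tends to zero in $L^1$ exactly when it does so in probability. The off-diagonal part of $\omega^\top\bPi_k\omega$ has variance at most $2k$. So \eqref{C1} is equivalent to
\begin{equation}\label{eq:wlln}
\sum_ia_i(\omega_i^2-1)\to0\quad\text{in probability, for every sequence }k.
\end{equation}
The terms with $a_i\le\varepsilon p$ have total variance at most $3\varepsilon$. Under \eqref{S1}, the sum of the other terms tends to zero in $L^1$. Hence \eqref{S1} implies \eqref{eq:wlln}.

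Conversely, \eqref{eq:wlln} and bounded convergence give
\begin{equation}\label{eq:lap}
\sum_i\big(a_i+\ln\E e^{-a_i\omega_i^2}\big)\to0 .
\end{equation}
Each term is nonnegative by Jensen's inequality. Let $\psi(t)=e^{-t}-1+t$, so that $\psi(t)/t$ increases on $(0,\infty)$. All three laws satisfy $\mathbb P(\omega_i^2\ge1/(2p))\ge p/3$. If $a_i>\varepsilon p$, it follows that
\[
\E e^{-a_i\omega_i^2}=1-a_i+\E\psi(a_i\omega_i^2)\ge1-a_i+c_\varepsilon a_i,
\qquad c_\varepsilon=\frac{\psi(\varepsilon/2)}{3\varepsilon}>0 .
\]
For large $l$, the corresponding term of \eqref{eq:lap} is at least $c_\varepsilon a_i-a_i^2\ge c_\varepsilon a_i/2$. This proves \eqref{S1}.

It remains to show that \eqref{S1} implies \eqref{C2}. Fix $J$ and $\varepsilon\in(0,1)$, and let $k=Jl$. Write $w=\m V_k^\top\omega=w_0+w_1$, where $w_0$ uses the coordinates with $a_i\le\varepsilon p$. Then $\E\|w_1\|^2=o(l)$. Expanding fourth moments gives, for every $v$,
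\[
\E(v^\top w_0)^4\le3\big(1+\varepsilon(k+l)\big)\|v\|^4,\qquad
\E\|w_0\|^4\le k^2+2k+3\varepsilon k(k+l).
\]
Consequently $\E(w_0^\top w_0')^4\le C(1+\varepsilon l)l^2$, with $C$ depending only on $J$. Also $\E(w^\top w'-w_0^\top w_0')^2=o(l)$. Since $\varepsilon$ is arbitrary, \eqref{eq:phi} shows that $w^\top w'$ is negligible.

When $\|\omega\|^2$ and $\|\omega'\|^2$ are both at least $n/2$, we have $|u^\top\bPi_ku'|\le2|w^\top w'|$. By \eqref{eq:t2} and \eqref{C1}, the complementary event contributes at most
\[
C\,\E[u^\top\bPi_ku;\|\omega\|^2<n/2]=o(l)
\]
to the second moment of $u^\top\bPi_ku'$. This proves \eqref{C2}.

\emph{Case (ii).} Let $u_0=\sqrt n\,\m e_I$, where $I$ is a uniform index and $\m e_I$ is a coordinate vector. By \eqref{eq:lind}, conditions \eqref{S2} and \eqref{S3} are exactly \eqref{C1} and \eqref{C2} for $u_0$. The number $N=\sum_ib_i$ has bounded moments of every fixed order, and $\mathbb P(N=1)\ge(1-p)^{n-1}$ is bounded away from zero.

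For the sparse sign and sparse Gaussian laws,
\begin{equation}\label{eq:rep}
u=\sqrt n\sum_{a=1}^N\alpha_a\m e_{I_a},\qquad\sum_a\alpha_a^2=1,
\end{equation}
where, given $N$ and the coefficients, the $I_a$ are uniformly chosen distinct indices. Restricting to $N=N'=1$ shows that \eqref{C1} and \eqref{C2} for $u$ imply them for $u_0$. In the other direction, $\E(n(\bPi_k)_{I_aI_b})^2\le2k$ for distinct $a,b$, conditionally on $N$ and the coefficients. Hence
\[
\E|u^\top\bPi_ku-k|\le\E|u_0^\top\bPi_ku_0-k|+\sqrt{2k}\,\E N .
\]
By \eqref{eq:phi},
\[
\E\varphi(u^\top\bPi_ku'/l)\le(\E N^5)^2\,\E\varphi(u_0^\top\bPi_ku_0'/l).
\]
So the conditions for $u_0$ imply those for $u$.

For the standardized Bernoulli law, $\tilde u=\sqrt n\,b/\|b\|$ has the form \eqref{eq:rep}, and $\|\E\tilde u\tilde u^\top\|\le\E N$. Since $p=O(1/n)$, we have $u=\alpha\tilde u+\beta\m 1_n/\sqrt n$ with $\alpha=1+O(1/n)$ and $\beta=O(1)$, uniformly in $b$. Replacing $u$ by $\tilde u$ thus changes $u^\top\bPi_ku$ and $u^\top\bPi_ku'$ by $O(1)$ in $L^2$, uniformly in $k$. This affects neither condition.
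\end{proof}

\begin{remark}
The criterion is the same for all three laws. For bounded $np$ it also does not depend on the value of $np$. Ten nonzeros per column give asymptotically Gaussian accuracy for exactly the same matrices $\m V$ as uniform sampling of single columns. The size of the discrepancy, when there is one, may of course depend on $np$.
\end{remark}

\section{Examples}\label{sec5}

We say that $\m V$ has \emph{Gaussian accuracy} if the statements of Theorem~\ref{thm:main} hold for the laws of Definition~\ref{def:sparse}. As before, $l\to\infty$ and $l=o(n)$.

\subsection{Arbitrary singular vectors}
If $pl\to\infty$, the sum in \eqref{S1} is eventually zero, because $(\bPi_k)_{ii}\le1$. So every $\m V$ has Gaussian accuracy. In particular, \eqref{eq:entry} is not needed at fixed $p$.

This threshold is exact. Let $\m V=\m I$, and suppose that $pl$ is bounded along a subsequence. Then \eqref{S1} and \eqref{S2} both fail at $k=l$.

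\subsection{Delocalized singular vectors}
Suppose that $\max_{i,j}v_{ij}^2=o(p)$. Then $np\to\infty$, and $(\bPi_k)_{ii}\le k\max_{i,j}v_{ij}^2$ gives \eqref{S1}. This is a valid form of \eqref{eq:entry} for densities that tend to zero. If all entries of $\m V$ are $O(n^{-1/2})$, any number of nonzeros per column that tends to infinity is enough. This includes $p=\ln(n)/n$.

\subsection{Dependence on the order of the singular vectors}\label{sec:had}
Let $np=O(1)$, and let $n$ and $l$ be powers of two. Let $\m V$ be the normalized Sylvester--Hadamard matrix. All its entries have the smallest possible common magnitude $n^{-1/2}$, and \eqref{S2} holds exactly. However,
\[
(\bPi_l)_{ij}=\frac ln\,\mathbb I(i\equiv j\bmod l).
\]
The quantity in \eqref{S3} equals $1$ for $J=1$ and $\varepsilon<1$. Gaussian accuracy therefore fails, in particular at $p=10/n$.

Now put the same columns in uniformly random order. For $i\ne j$, the variable $n(\bPi_k)_{ij}$ is a sum of $k$ balanced signs drawn without replacement, so its fourth moment is $O(k^2)$. Separating the diagonal terms gives
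\[
\E\,\frac l{n^2}\sum_{i,j}\varphi\big(n(\bPi_{Jl})_{ij}/l\big)\le CJ^2\Big(\frac1l+\frac ln\Big).
\]
Sum over $J\le n/l$ with weights $2^{-J}$ and apply Markov's inequality. This gives sets containing a fraction $1-o(1)$ of all orders, on which \eqref{S3} holds uniformly. Every sequence of such orders has Gaussian accuracy. Thus, for bounded $np$, no condition on the magnitudes $|v_{ij}|$ alone can be necessary and sufficient.

\subsection{The need for Gaussian columns with arbitrary spectra}
Take the sparse sign or sparse Gaussian law with $np=O(1)$, and a successful $\m V$ from subsection~\ref{sec:had}. Orthonormalize $\m e_1$ followed by the columns of $\m V$, discarding the one dependent vector. Each $\bPi_k$ changes by at most $2$ in nuclear norm, so \eqref{C1} and \eqref{C2} persist. With probability $1-O(l/n)$, the first row of $\bOm_{3l}$ is zero. Its error is then at least $\sigma_1^2$. For $P=0$, the expected Gaussian error is at most $2T_1$ for large $l$ \cite[Section 10]{hmt}, and $\sigma_1^2/T_1$ can be arbitrarily large. So the Gaussian block in Theorem~\ref{thm:main}(b) cannot be replaced by sparse columns, and regularity cannot simply be dropped from (c).

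\section{Concluding remark}\label{sec6}

For $l\to\infty$ and $l=o(n)$, we have characterized the right singular vectors for which the three sparse test matrices reproduce the Gaussian Frobenius error on all regular spectra. With an unbounded number of nonzeros per column, only leverage scores matter. With a bounded number, correlations between pairs of rows of $\m V_k$ matter as well. In both cases a vanishing fraction of extra columns, some of them Gaussian, extends the comparison to all spectra.

The results are limits in probability. They give no rates, and they do not cover the spectral norm, where a single missed direction can determine the error. They also do not cover shifts, or power iterations applied block by block to a deflated residual, as in \texttt{farPCA} with $P\ge1$ and several blocks. It is natural to ask whether the same two conditions govern that process.

\end{document}
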